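# Pairwise Stability and Convergence in Multigroup Network Formation Beyond Two Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohagheghi, Ma and Bullo characterized the pairwise stable structures of two groups in a heterogeneous connections model and showed that the formation dynamics reach them. We determine how far their theorem extends, keeping their assumption that links are cheap enough for each group to become a clique. With three groups, a pairwise stable structure exists for all group sizes and all importance matrices. We identify two ranges of parameters in which three groups converge from every initial network, and we show that they can cycle forever in a third. With four or more groups a stable structure may not exist. Deciding existence is NP-complete when the number of groups is part of the input, even for groups of size three. Finally, away from threshold values, the two-group link counts and convergence hold for all sizes and all matrices with a given support exactly when that support is a star.

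**Index Terms:** strategic network formation, pairwise stability, multigroup connectivity models, computational complexity

## I. Introduction

### A. Motivation and problem description

Teams in an organization coordinate through links between their members. In the model of Mohagheghi, Ma and Bullo [1], a matrix $F$ records how important each pair of groups is to one another, and individuals form costly links by mutual consent. The main result of [1], Theorem IV.1, concerns two groups. It gives the number of interconnections in a pairwise stable structure and shows that the dynamics converge to such a structure.

A third group changes the incentives. It offers detours, which make direct links less useful, and it makes some partners more valuable because of whom they know. For more than two groups, [1] gives sufficient conditions for particular structures to be stable and leaves the general case open. We ask whether a stable structure exists, whether the dynamics find one, and when the two-group counts remain valid.

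### B. Related literature

The connections model and pairwise stability are due to Jackson and Wolinsky [2]. Jackson and Watts [3], [4] studied improving paths and closed cycles, showed that stable networks need not exist for general payoffs, and obtained existence from potential-like functions. Hellmann [5] obtained existence from convexity and complementarity conditions. Jackson and Rogers [6] studied groups that differ through link costs, and Olaizola and Valenciano [7] studied individuals of different values.

Negative results are known in other formation games. Kleinberg and Ligett [8] proved nonexistence and NP-completeness for an information-sharing model. Laoutaris et al. [9] did so for a directed game with link budgets. Kawald and Lenzner [10] showed that a bilateral network creation game is not weakly acyclic. These games have different payoffs or deviations from [1], which is, to our knowledge, the closest earlier work.

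### C. Statement of contribution

As in [1], groups have at least three members and the link cost satisfies $c<\delta-\delta^2$, where $\delta$ is the decay factor. The bridging, redundant and maximal ranges below are the three ranges of the two-group theorem, recalled in Section II.

1. Three groups always have a pairwise stable structure (Theorem IV.1).
2. Three groups converge almost surely from every network in two cases (Theorem IV.2). In the first, some pair is in the maximal range and no pair is on its boundary. In the second, every pair is in the redundant range, with a two-group count below both group sizes. In that case we also bound the number of interconnections in every stable structure.
3. Three groups in the bridging range can fail to converge, with probability arbitrarily close to one (Theorem IV.3).
4. For every $m\ge4$ there are societies of $m$ groups with no stable structure (Theorem V.1). For unrestricted $m$, deciding existence is NP-complete (Theorem V.2).
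5. Off the boundaries, the two-group theorem extends to any number of groups when the support of $F$ is a star. Every other support admits a counterexample (Theorem V.3).

Thus existence is guaranteed exactly up to three groups, and convergence exactly up to two.

### D. Preliminaries

Networks are undirected graphs on a fixed set of individuals. We write $d_G(i,l)$ for distance in $G$, and $G\pm ij$ for $G$ with the link $ij$ added or removed.

An *interconnection* is a link between different groups. An *$\alpha$-link* of an individual outside group $\alpha$ is a link to a member of $\alpha$. An individual with no interconnection is *free*. We write $n_{\alpha\beta}$ for the number of links between groups $\alpha$ and $\beta$, and call the groups *linked* if $n_{\alpha\beta}\ge1$.

A network is *simple* if all groups are cliques and the links between any two groups form a matching. It is *regular* if, in addition, every two groups are linked.

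Components always refer to the graph of interconnections alone. An *isolated link* is a component with one link. With three groups, a *wedge* is a component that is a two-link path meeting all three groups. It is an *$\alpha$-wedge* if its center lies in $\alpha$.

## II. Multigroup Network Formation Model

There are $m$ groups, of sizes $s_\alpha\ge3$. The matrix $F$ is symmetric, with entries in $[0,1]$ and unit diagonal. For $i\in\alpha$ and $l\in\beta$ put $F_{il}=F_{\alpha\beta}$. The payoff of $i$ is
$$U_i(G)=\sum_{l\ne i}F_{il}\,\delta^{d_G(i,l)}-c\deg_G(i),$$
where $0<\delta<1$ and $\delta^\infty=0$. Throughout, $0<c<y_3:=\delta-\delta^2$.

Define the *weights* $w_{\alpha\beta}=F_{\alpha\beta}y_3/c$, and likewise $w_{il}$. Every weight in $[0,1]$ arises from an admissible entry of $F$, and an entry equal to $1$ gives a weight above $1$.

For a present or absent link $ij$ of $G$, let $H=G-ij$. The *gain* of $i$ from the link is
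$$\frac{U_i(H+ij)-U_i(H)+c}{c}=\sum_{l\ne i}w_{il}\sum_{d_{H+ij}(i,l)<t\le d_H(i,l)}\delta^{t-2}. \tag{1}$$
An absent link is *attractive* if both gains are at least $1$ and one exceeds $1$. A present link is *removable* if some gain is below $1$.

**Definition II.1.** A network is *pairwise stable*, or *stable*, if it has no attractive or removable link.

*Formation Dynamics* selects a uniformly random pair in each period. It adds the link if it is attractive and deletes it if it is removable. We call such a change a *move*. The dynamics converge almost surely from every network exactly when a stable network can be reached by moves from every network. Equivalently, every closed communicating class consists of one network [4]. As in [1], $S$ is the set of networks without interconnections.

A gain is at least $w_{ij}$, so a link of weight above $1$ is always attractive and never removable. Groups therefore become and remain cliques. Unless we speak of initial networks, we assume that they are cliques.

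We use the threshold functions
$$f_{\alpha\beta}(t)=w_{\alpha\beta}\bigl(1+\delta(s_\beta-t+1)\bigr),\qquad \bar f_{\alpha\beta}=w_{\alpha\beta}\Bigl(1+\frac{\delta s_\beta}{1-\delta}\Bigr).$$
If $s_\alpha\ge s_\beta$, then $f_{\alpha\beta}\le f_{\beta\alpha}$ and $\bar f_{\alpha\beta}\le\bar f_{\beta\alpha}$. So the member of the larger group is the harder one to persuade. With this labeling, the ranges of [1] and the *two-group count* $\kappa=\kappa_{\alpha\beta}$ are as follows.

| Range | Condition | $\kappa$ |
|---|---|---|
| empty | $\bar f_{\alpha\beta}<1$ | $0$ |
| bridging | $f_{\alpha\beta}(2)<1<\bar f_{\alpha\beta}$ | $1$ |
| redundant | $f_{\alpha\beta}(k+1)<1<f_{\alpha\beta}(k)$, $2\le k\le s_\beta$ | $k$ |
| maximal | $w_{\alpha\beta}>1$ | $s_\alpha s_\beta$ |

A pair in none of these ranges is *on a boundary*. For $m=2$ and off the boundaries, Theorems III.2 and IV.1 of [1] say that stable networks have $\kappa$ interconnections and that the dynamics converge from $S$.

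## III. Results on Gains from Interconnections

**Lemma III.1 (Two Cliques).** *Suppose the society is split into two cliques, and all weights across the split are below $1$. Let $ij\notin H$ be a cross link. If $i$ has a cross link in $H$, its gain is $w_{ij}$. Otherwise its gain is*
$$w_{ij}+\delta\sum_l w_{il},$$
*where $l$ runs over the members of the opposite clique with no cross link in $H$. If $H$ has no cross link at all, replace $\delta$ by $\delta/(1-\delta)$.*

*Proof.* In the first case, $i$ is already within distance two of everyone. In the second, the individuals $l$ in the sum are exactly those at distance three from $i$, or at infinite distance if $H$ has no cross link. Apply (1). ∎

In the rest of this section there are three groups $\alpha,\beta,\gamma$, and $i\in\alpha$, $j\in\beta$, $ij\notin H$. The terms of (1) with $l\in\beta$ form the *direct part* of the gain of $i$. Those with $l\in\gamma$ form the *side part*.

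**Lemma III.2 (Direct and Side Parts).**

(a) *The direct part is $w_{\alpha\beta}(1+\sum_{t\ge3}\delta^{t-2}\nu_t)$, where $\nu_t$ counts the members of $\beta$ at distance at least $t$ from $i$ in $H$. It does not depend on $j$, and it cannot decrease when interconnections are deleted from $H$. It equals $w_{\alpha\beta}$ if $i$ has a $\beta$-link.*

(b) *The side part is zero if $i$ has a $\gamma$-link. It is also zero if $j$ has no $\gamma$-link and everyone outside $\gamma$ with a $\gamma$-link is within distance two of $i$. If $\alpha$ and $\gamma$ are linked, it equals $\delta w_{\alpha\gamma}$ times the number of neighbors of $j$ in $\gamma$ at distance three from $i$.*

(c) *Let $H$ be simple with $n_{\alpha\beta}=t-1$, and let $i$ have no $\beta$-link. If $i$ is an end of a wedge, the direct part is $f_{\alpha\beta}(t+1)$. Otherwise it is at least $f_{\alpha\beta}(t)$, with equality if $t\ge2$.*

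(d) *If $H+ij$ is simple and $\alpha,\gamma$ are linked, the side part is $\delta w_{\alpha\gamma}$ when $ij$ lies in a $\beta$-wedge of $H+ij$, and zero otherwise.*

*Proof.* The new link puts $j$ at distance one and the rest of $\beta$ within distance two. This gives (a).

A new route from $i$ into $\gamma$ has length at least two. If $j$ has no $\gamma$-link, the route needs at least two steps to reach the individual from whom it enters $\gamma$. If $\alpha$ and $\gamma$ are linked, all of $\gamma$ is already within distance three. These facts give (b), and (d) follows.

In (c), the members of $\beta$ within distance two of $i$ are the $t-1$ members with an $\alpha$-link, and one more exactly when $i$ is an end of a wedge. If there is any such member, all of $\beta$ is within distance three. ∎

In particular, in a simple network with $n_{\alpha\beta}=t-1\ge1$, every absent link between these groups has direct part at most $f_{\alpha\beta}(t)$ for its end in $\alpha$.

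**Lemma III.3 (Links Beyond the Threshold).** *Let $H$ be regular with $n_{\alpha\beta}=t-1$, and suppose $s_\alpha\ge s_\beta$ and $f_{\alpha\beta}(t)<1$. If $ij$ is attractive, then $s_\alpha>s_\beta$, $i$ has no $\gamma$-link, and $j$ lies in an isolated link between $\beta$ and $\gamma$.*

*Proof.* Individual $i$ needs a positive side part. So $i$ has no $\gamma$-link, and $j$ has a neighbor in $\gamma$ with no $\alpha$-link. Then $j$ has no side part, and its direct part must be at least $1$. This excludes both $s_\alpha=s_\beta$ and an $\alpha$-link at $j$. ∎

**Lemma III.4 (Matchings).** *If all weights between groups are below $1/(1+\delta)$, then a network with no removable link is simple.*

*Proof.* Suppose $i$ has two $\beta$-links $ij$ and $ij'$. Each has direct part $w_{\alpha\beta}<1$ and needs a positive side part. By Lemma III.2(b), $i$ has no $\gamma$-link, while $j$ and $j'$ both have one.

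The same reasoning applied to $j$, who has an $\alpha$-link, shows that $j$ has only one $\gamma$-link. Without $ij$, individual $i$ reaches all of $\gamma$ within three steps through $j'$. So its gain from $ij$ is at most $w_{\alpha\beta}+\delta w_{\alpha\gamma}<1$, a contradiction. ∎

**Lemma III.5 (A Pair in the Maximal Range).** *If some weight between groups exceeds $1$ and none equals $1$, a stable network can be reached from every network.*

*Proof.* Name the groups so that $w_{AB}\ge w_{BC}\ge w_{AC}$, and add all links of weight above $1$. If $w_{BC}>1$, these links already give diameter at most two. Any other link then gives both ends the gain $w_{AC}<1$, and deleting those links yields a stable network.

Otherwise Lemma III.1 applies to the cliques $A\cup B$ and $C$. Delete removable links until none remains, so that the cross links form a matching. Then repeatedly add one attractive link $e$ and again delete removable links.

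By Lemma III.1, the addition preserves the matching, and every cross link at least as heavy as $e$ has gains at least those of $e$. Deletions do not lower these gains. So each round increases $(n_{BC},n_{AC})$ lexicographically, or increases their sum if $w_{BC}=w_{AC}$. The process stops at a stable network. ∎

## IV. Three Group Connectivity Structure

### A. Pairwise Stability

**Theorem IV.1 (Existence with Three Groups).** *Consider three groups of any sizes and any matrix $F$. For every $c<y_3$ there is a pairwise stable network. For all but finitely many such $c$, Formation Dynamics converges with positive probability from every state in $S$.*

*Proof.* Each gain is one of finitely many *benefits*, independent of $c$, divided by $c$. Discard the finitely many costs at which a gain, a weight, or a threshold used below equals $1$. We show that at every remaining cost a stable network can be reached from the disjoint cliques.

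This suffices for a discarded cost $c$ as well. Choose a remaining cost $c'<c$ with no benefit in $[c',c)$. In a network stable at $c'$, both benefits of a present link are at least $c$, and some benefit of each absent link is below $c$. So the network is stable at $c$.

By Lemma III.5 we may assume that all weights between groups are below $1$.

*Step 1: target numbers of links.* Let $K$ be the largest $t\ge2$ such that $\min(f_{\alpha\beta}(t),f_{\beta\alpha}(t))>1$ for some pair, and let $K=1$ if there is none. Let $r$ be the minimum of $K$ and the three group sizes. Put
$$g_{\alpha\beta}(1)=f_{\alpha\beta}(1)+\delta^2w_{\alpha\beta}(s_\beta-r),\qquad g_{\alpha\beta}(t)=f_{\alpha\beta}(t)\quad(t\ge2).$$
Let $k_{\alpha\beta}$ be the number of $t\ge1$ with $\min(g_{\alpha\beta}(t),g_{\beta\alpha}(t))>1$. These $t$ form an initial segment of length at most $\min(s_\alpha,s_\beta)$. The minimum is $g_{\alpha\beta}(t)$ when $s_\alpha\ge s_\beta$.

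If the disjoint cliques are stable, we are done. Otherwise name the groups so that $k_{AB}$ is largest and $\bar f_{AB},\bar f_{BA}>1$. This is possible because $\bar f_{\alpha\beta}\ge g_{\alpha\beta}(1)$. Then
$$K=\max(k_{AB},1),\qquad r=\min(K,s_C),\qquad k_{BC},k_{AC}\le r.$$
If $r<K$, then $C$ is strictly the smallest group.

**Claim 1.** *Let $G$ be simple with $n_{AB}\le K$ and $n_{BC},n_{AC}\le r$. Let $ij\in G$, with $i\in\alpha$ and $j\in\beta$, and suppose $t=n_{\alpha\beta}\le k_{\alpha\beta}$. The direct part of $i$ exceeds $1$ if $s_\alpha=r<s_\beta$, or if $i$ is not an end of a wedge of $G-ij$.*

In the first case the direct part is at least $f_{\alpha\beta}(t+1)\ge f_{\beta\alpha}(t)=g_{\beta\alpha}(t)>1$. The second case is Lemma III.2(c) when $t\ge2$.

Let $t=1$. We may assume that $\alpha\ne C$ or $r=K$, since otherwise the first case applies. In $G-ij$, all of $\beta$ is at distance at least three from $i$. At least $s_\beta-r$ members of $\beta$ are free, and hence at distance at least four. So the direct part is at least $g_{\alpha\beta}(1)>1$. This proves the claim.

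*Step 2: a family of networks.* For $p+q\le r$, let $N(p,q)$ be the simple network with $p$ $B$-wedges, $q$ $A$-wedges and $K-p-q$ isolated links between $A$ and $B$. Thus $n_{AB}=K$, $n_{BC}=p$ and $n_{AC}=q$.

Its links between $A$ and $B$ have gains above $1$. This follows from Claim 1 if $k_{AB}\ge1$. Otherwise there is one such link, and removing it disconnects $A$ from $B$.

Say that $P(p,q)$ holds if all links between $B$ and $C$ in $N(p,q)$ have both gains above $1$. Define $Q(p,q)$ in the same way for $A$ and $C$. By Claim 1, $P(p,q)$ holds when $p\le k_{BC}$, and $Q(p,q)$ holds when $q\le k_{AC}$.

**Claim 2.** *Both $P$ and $Q$ remain true when $p$ or $q$ is decreased.*

Consider the link $bz$ of a $B$-wedge, where $b\in B$ and $z\in C$, and delete other links to $C$. The gain of $b$ is its direct part, which cannot decrease. The distances from $b$ to $A\cup B$ are unchanged, and those from $z$ in the network without $bz$ cannot decrease. So the gain of $z$ cannot decrease either. The proof for $Q$ is symmetric.

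**Claim 3.** *No absent link between $A$ and $B$ is attractive in $N(p,q)$. If $p\ge k_{BC}$, and either $p+q=r$ or $P(p+1,q)$ fails, then no absent link between $B$ and $C$ is attractive. The symmetric statement holds for $A$ and $C$.*

Consider first an absent link between $A$ and $B$. An end with a $C$-link is the center of a wedge and gains only $w_{AB}$. If neither end has a $C$-link, both side parts vanish by Lemma III.2(b). One direct part is then at most $\min(f_{AB}(K+1),f_{BA}(K+1))<1$.

Now let $bz$ be absent, with $b\in B$ and $z\in C$. The side part of $b$ is zero, because any neighbor of $z$ in $A$ has a $B$-link. So we may assume that $b$ has no $C$-link.

Suppose $p+q<r$. Choose $b^*\in B$ in an isolated link and a free $z^*\in C$. Adding $b^*z^*$ gives $N(p+1,q)$, so it suffices to show that the gains from $bz$ are at most those from $b^*z^*$.

- An individual outside $C$ with a $C$-link is at distance one from $b^*$ if in $B$, and at distance two if in $A$. It is no farther from $b$. So $b$ gains no more than $b^*$.
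- Individual $z$ is at least as close as $z^*$ to everyone outside $C$. So $z$ gains no more from $b$ than $z^*$ does.
- Individual $z^*$ has the same direct part for $b$ and $b^*$. If $b$ is free, $b^*$ is at least as close as $b$ to everyone in $A$. If $b$ lies in an isolated link, the two choices are symmetric. If $b$ is an end of an $A$-wedge, the side part for $b$ is zero. So $z^*$ gains no more from $b$ than from $b^*$.

Suppose instead that $p+q=r$. The direct parts are at most $g_{BC}(p+1)$ and $g_{CB}(p+1)$. For $p\ge1$ this is Lemma III.2. For $p=0$, the $r$ wedges put $r$ members of the opposite group within distance three, and all of it within distance four.

If $r<K$, then $s_B>s_C$, so $b$ gains at most $g_{BC}(p+1)<1$. If $r=K$, there are no isolated links, and the side part of $z$ vanishes by Lemma III.2(b). Indeed, if $q\ge1$, any neighbor of $b$ in $A$ has a $C$-link. If $q=0$, then $b$ is free, and everyone outside $A$ with an $A$-link has a $C$-link. So one gain is below $1$, and Claim 3 follows.

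Put $\Delta=k_{BC}+k_{AC}-r$.

*Step 3: the case $\Delta\le0$.* We use the standard monotone argument for two strategic substitutes. For $k_{AC}\le q\le r-k_{BC}$, let $\pi(q)$ be the largest $p\le r-q$ for which $P(p,q)$ holds. Then $\pi(q)\ge k_{BC}$, and $\pi$ is nonincreasing by Claim 2.

Let $q^*$ be the largest $q$ in this interval for which $Q(\pi(q),q)$ holds. It exists because $q=k_{AC}$ qualifies. Put $p^*=\pi(q^*)$. No link of $N(p^*,q^*)$ is removable.

If $p^*+q^*<r$, then $P(p^*+1,q^*)$ fails by definition. Also $Q(p^*,q^*+1)$ fails, since otherwise Claim 2 would give $Q(\pi(q^*+1),q^*+1)$. By Claim 3, $N(p^*,q^*)$ is stable. It is reached by adding the links between $A$ and $B$ first and then the others, which are attractive by Claim 2.

*Step 4: the case $\Delta\ge1$.* Now all three targets are positive, and $K=k_{AB}$. Take $k_{BC}-\Delta$ $B$-wedges, $k_{AC}-\Delta$ $A$-wedges, and $K-r$ isolated links between $A$ and $B$. The wedges number $r-\Delta$, and each pair of groups is $\Delta$ links short of its target. Complete the network with free individuals as follows.

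1. If $\Delta\ge2$, add one cycle of length $3\Delta$ that visits $A,B,C$ in turn.
2. If $\Delta=1$ and $r<K$, extend one isolated link to a path that visits $A,B,C,A,B$.
3. If $\Delta=1$, $r=K$, and at least two groups have more than $r$ members, add a wedge centered in a smallest group and an isolated link between the other two groups.
4. If $\Delta=1$, $r=K$, and exactly one group has more than $r$ members, add a three-link path that meets all groups and has both ends in that group.
5. If $\Delta=1$ and all groups have $r$ members, add one $B$-wedge.

In cases 1 and 2 the network uses $K$ members of each of $A$ and $B$, and $r$ members of $C$. In the other cases it uses $r$ members of each group, and one more only in groups that have one. So the construction is possible.

Deleting a link leaves one of its ends as an end of a wedge only in cases 2 and 4. There, that end lies in a group of size $r$, and its partner lies in a larger group. By Claim 1, all direct parts exceed $1$. So no link is removable, and by Lemma III.2(a) the links can be added in any order.

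In cases 1–4 the network is regular and meets all three targets. Every isolated link joins two groups at least as large as the third. By Lemma III.3, no absent link is attractive.

In case 5 the network is $N(k_{BC},k_{AC}-1)$, and Claim 3 covers all absent links except those between $A$ and $C$. For these, a member of $A$ is either a center, with gain $w_{AC}<1$, or an end of a $B$-wedge, with gain $f_{AC}(k_{AC}+1)<1$. So this network is stable too. ∎

### B. Convergence

**Theorem IV.2 (Convergence with Three Groups).** *With three groups, Formation Dynamics converges almost surely from every initial network in each of the following cases:*

(i) *some pair is in the maximal range, and no entry of $F$ equals $c/y_3$;*

(ii) *every pair is in the redundant range, with $\kappa_{\alpha\beta}<\min(s_\alpha,s_\beta)$.*

*In case (ii), for $s_\alpha\ge s_\beta$ and $\gamma$ the third group, every stable network satisfies*
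$$\kappa_{\alpha\beta}-1\le n_{\alpha\beta}\le\kappa_{\alpha\beta}+\lceil F_{\alpha\gamma}/F_{\alpha\beta}\rceil .$$
*If $s_\alpha=s_\beta$, the upper bound improves to $\kappa_{\alpha\beta}$.*

*Proof.* Case (i) is Lemma III.5. In case (ii), all weights between groups are below $1/(1+\delta)$, and $f_{\alpha\beta}(2)>1$ for every ordered pair.

By Lemma III.4, deletions lead to a simple network. In a simple network, a first link between two groups is attractive by Lemma III.2(c), so a regular network can be reached. Moves preserve regularity. The only link between two groups has gains at least $f_{\alpha\beta}(2)$ and $f_{\beta\alpha}(2)$, while a second $\beta$-link gives a member of $\alpha$ at most $w_{\alpha\beta}+\delta w_{\alpha\gamma}<1$. Hence all stable networks and closed classes consist of regular networks.

We first prove the bounds. If $n_{\alpha\beta}\le\kappa_{\alpha\beta}-2$, any link that extends the matching is attractive by Lemma III.2(c). If $n_{\alpha\beta}>\kappa_{\alpha\beta}$, stability requires
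$$f_{\alpha\beta}(n_{\alpha\beta})+\delta w_{\alpha\gamma}\ge1>f_{\alpha\beta}(\kappa_{\alpha\beta}+1).$$
This gives $n_{\alpha\beta}-\kappa_{\alpha\beta}-1<F_{\alpha\gamma}/F_{\alpha\beta}$. With equal sizes, both ends would need a positive side part, which is impossible.

Now fix a closed communicating class and consider only moves within it. Say that a move between $\alpha$ and $\beta$ has *level* $t$ if it changes $n_{\alpha\beta}$ between $t-1$ and $t$. For each pair, additions occur at a given level if and only if deletions do. Lemmas III.2 and III.3 give four facts, in which $\kappa$ is the count of the pair concerned.

- **(F1)** There are no deletions below level $\kappa$, and hence no moves below it.
- **(F2)** At level $\kappa$, a deletion leaves some end of the link as an end of a wedge. At an addition, the individual in the weakly larger group is not an end of a wedge.
- **(F3)** An addition above level $\kappa$ joins a free individual to an isolated link. It creates a wedge centered in the strictly smaller of the two groups.
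- **(F4)** A link of a wedge is deleted only above level $\kappa$, and only if the center lies in the strictly larger of the two groups.

For (F4), a wedge link at level $\kappa$ has both gains above $1$. A deletion at a higher level implies an addition at that level. By (F3), the sizes then differ, and wedge links centered in the smaller group have the same gains as the added link.

Let $W_\gamma$ be the number of $\gamma$-wedges, and put
$$\Phi_\gamma=W_\gamma+\min(n_{\alpha\beta},\kappa_{\alpha\beta}).$$
By (F1)–(F3), no move between $\alpha$ and $\beta$ decreases $\Phi_\gamma$. Any other move can destroy a $\gamma$-wedge only by deleting one of its links. So if no link of a $\gamma$-wedge is ever deleted, $\Phi_\gamma$ never decreases and is constant on the class.

Order the groups so that $s_A\ge s_B\ge s_C$. By (F4), $\Phi_C$ is constant. By (F3), no move involving $C$ is then above level $\kappa$. Now (F4) shows that $\Phi_B$ is constant, so no move between $A$ and $B$ is above level $\kappa$ either. By (F4) again, $\Phi_A$ is constant.

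Suppose the class contains an addition $ij$, with $i\in\alpha$, $j\in\beta$ and $s_\alpha\ge s_\beta$. It has level $\kappa=\kappa_{\alpha\beta}$, and $i$ is not an end of a wedge. Every member of $\beta$ without an $\alpha$-link must be an end of a $\gamma$-wedge. Otherwise its link to $i$ would be attractive and would increase $\Phi_\gamma$. In particular $j$ is such an end, so $f_{\beta\alpha}(\kappa+1)\ge1$.

Thus $W_\gamma=s_\beta-\kappa+1$ just before the addition. Since $\Phi_\gamma$ is constant, the same holds in every state of the class with $n_{\alpha\beta}=\kappa-1$.

Consider any deletion between $\alpha$ and $\beta$. By this count, its end in $\beta$ becomes an end of a wedge. That individual has gain $f_{\beta\alpha}(\kappa+1)\ge1$, so the end in $\alpha$ caused the deletion and also becomes an end of a wedge. Only one wedge is created, so the deleted link lay in a triangle of interconnections.

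By (F2), no move creates such a triangle. The state before the deletion therefore cannot recur, a contradiction. So the class has no moves and is a single stable network. ∎

The next result shows that the convergence statement of [1] does not extend to the bridging range.

**Theorem IV.3 (Closed Cycles with Three Groups).** *For every $\delta$, every $c<y_3$ and every $s\ge4$, there are three groups of sizes $3,s,3$, with all pairs in the bridging range, for which the following holds. From every state in $S$, Formation Dynamics fails to converge with positive probability. From the disjoint cliques, this probability is at least $1-6/s$.*

*Proof.* Let $s_A=s_C=3$ and $s_B=s$. Choose $w_{AB}=w_{BC}=w$ and $w_{AC}=v$ with
$$w(1+2\delta)<1<w(1+3\delta),\qquad v(1+3\delta+2\delta^2)<1<v(1+3\delta+3\delta^2).$$
All pairs are in the bridging range. Let $\mathcal I$ be the set of simple networks in which

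- $n_{AB},n_{BC}\in\{1,2\}$ and $n_{AC}\le1$;
- every component has at most two links;
- no member of $B$ has two interconnections.

Within $\mathcal I$, consider a link between $A$ and $C$, present or absent, when there is no other such link. An end with a $B$-link has no side part. It is within distance three of one member of the opposite group and within distance four of all, so it gains at most $v(1+3\delta+2\delta^2)<1$. An end without a $B$-link is at distance at least four from the opposite group, so it gains more than $1$.

*The set $\mathcal I$ is closed under moves.* By the last paragraph, a first link between $A$ and $C$ joins two free individuals. A second is never attractive, by Lemma III.3.

By the same lemma, an attractive link between $A$ and $B$ attaches some $b\in B$ without a $C$-link to an isolated link between $A$ and $C$. If $b$ had an $A$-link, or if $n_{AB}=2$, its gain would be at most $w(1+2\delta)<1$. So the addition stays in $\mathcal I$.

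If there is only one link between $A$ and $B$, both of its gains are at least $w(1+3\delta)>1$, so it is not deleted. The pair $B,C$ is symmetric.

*No network in $\mathcal I$ is stable.* There are four cases.

- If $n_{AC}=0$, both $A$ and $C$ have a free member, and their link is attractive.
- If the link between $A$ and $C$ lies in a wedge, its center wants to delete it.
- If that link is isolated and $n_{AB}=2$, a member of $B$ gains only $w(1+2\delta)<1$ from its $A$-link. The case $n_{BC}=2$ is symmetric.
- If that link is isolated and $n_{AB}=n_{BC}=1$, let $a$ be its end in $A$, and let $b\in B$ be free. From $ab$, individual $b$ gains $w(1+2\delta)+\delta w>1$, and $a$ gains $w(1+(s-1)\delta)>1$.

From any state in $S$, the dynamics can complete the cliques and then link $A$ and $C$ to two different members of $B$. This enters $\mathcal I$.

From the disjoint cliques, the first move involves $B$ with probability $6s/(6s+9)$. After it, at most $3s+9$ moves are available, and $3(s-1)$ of them enter $\mathcal I$. The product of the two probabilities is at least $1-6/s$. ∎

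## V. Multigroup Connectivity Structure

The proof of Theorem IV.1 uses the fact that the member of the larger group is the harder one to persuade. A fourth group can make this relation cyclic.

**Theorem V.1 (Nonexistence with Four Groups).** *For every $\delta$, every $c<y_3$ and every $m\ge4$, there is a society of $m$ groups with no pairwise stable network.*

*Proof.* Groups that give weight zero to all other groups keep no interconnections, so it suffices to take $m=4$. Let $s_A=5$, $s_B=4$, $s_C=3$ and $\varepsilon=\delta/10$. Choose
$$w_{AB}(1+3\delta)=w_{BC}(1+2\delta)=w_{AC}(1+4\delta)=1-\varepsilon .$$
Each of these weights $w$ satisfies $\delta w>\varepsilon$ and $w<1/(1+\delta)$. For the fourth group $D$, put
$$F_{CD}=1,\qquad w_{BD}=0,\qquad w_{AD}=\eta:=(1-\delta)/6,\qquad s_D>1/(\delta\eta).$$

Suppose $G$ is stable. Then $C\cup D$ is a clique. A member of $D$ gains at most $5\eta/(1-\delta)<1$ from a link to $A\cup B$, so there is no such link.

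Gains among $A,B,C$ are therefore those of a three-group society, with one change. A member of $A$ receives an extra gain of at least $\delta\eta s_D>1$ from a link that shortens its distance to the set $C$, and no extra gain otherwise. Each bound on a gain in the proof of Lemma III.4 concerns a link that leaves this distance unchanged. Hence $G$ is simple on $A\cup B\cup C$, and from now on we consider only these groups.

Orient the pairs as $A\to B\to C\to A$. For $\alpha\to\beta$, call the end of a link in $\alpha$ its *tail* and the end in $\beta$ its *head*. We use two facts.

- We have $f_{\alpha\beta}(2)=1-\varepsilon$ and $f_{\alpha\beta}(1)>1$. A tail has no extra gain if it has a link to the third group, or if $A$ and $C$ are linked.
- A head gains more than $1$ from the first link between the two groups. The same holds for a second link that extends the matching, unless the head is an end of a wedge. This follows from $f_{BA}(2),f_{CB}(2)>1$, and from the extra gain when the head is in $A$.

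Below, $\alpha\to\beta\to\gamma\to\alpha$.

*Every pair is linked.* Suppose $\alpha$ and $\beta$ are not. Since no link between them is attractive, Lemma III.2(c) shows that every member of $\alpha$ is an end of a $\gamma$-wedge. Then $n_{\gamma\alpha}\ge3$. The center of such a wedge is the tail of its $\alpha$-link and gains at most $f_{\gamma\alpha}(3)<1$ from it, a contradiction.

*Every pair has exactly one link.* If $n_{\alpha\beta}\ge2$, each tail needs a side part, so each of these links lies in a $\beta$-wedge. Then $n_{\beta\gamma}\ge2$. The center of such a wedge is the tail of its $\gamma$-link and gains at most $1-\varepsilon$ from it, a contradiction.

*The three links cannot be placed.* Suppose the link $jl$, with $j\in\beta$ and $l\in\gamma$, is isolated. Choose a free $i\in\alpha$. The tail $i$ gains $1-\varepsilon+\delta w_{\alpha\gamma}>1$ from $ij$, and the head $j$ also gains more than $1$. So no link is isolated.

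The three links therefore form a path or a triangle. We can write them as $ij,jl,li'$, with $i,i'\in\alpha$, $j\in\beta$ and $l\in\gamma$. Without $li'$, its tail $l$ is an end of a wedge. Its gain is $f_{\gamma\alpha}(2)<1$, so $li'$ is removable, a contradiction. ∎

A *kernel* of a loopless digraph is a set $\Lambda$ of vertices such that $x\in\Lambda$ if and only if $x$ has no out-neighbor in $\Lambda$. Deciding whether a kernel exists is NP-complete [11], [12].

**Theorem V.2 (Complexity of Existence).** *Fix rational $\delta$ and $c<y_3$. Given a rational matrix $F$ on any number of groups, each of size three, it is NP-complete to decide whether a pairwise stable network exists.*

*Proof.* Stability can be checked in polynomial time. For hardness, take a digraph and add three isolated vertices, which does not affect the existence of a kernel. Let $N$ be the number of vertices, $d_x$ the out-degree of $x$, and $\varepsilon=1/(5N^2)$.

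Create a group $A_0$, and groups $A_x$ and $B_x$ for each vertex $x$. Set $F=1$ among all the $A$-groups and among all the $B$-groups. The nonzero weights across this split are:

- $\theta_x$ between $A_x$ and $B_x$, where $\theta_x(1+3\delta)=1-\delta\varepsilon(3d_x-\tfrac12)$;
- $\varepsilon$ between $A_x$ and $B_y$, for each arc $x\to y$;
- $N\varepsilon$ between $A_0$ and each $B_x$.

Note that $1/5<\theta_x<1$. Call a link between $A_x$ and $B_x$ an *$x$-link*.

A stable network consists of two cliques and, by Lemma III.1, a matching between them. It has at least two cross links. Otherwise some isolated vertex $x$ has both of its groups untouched, and an $x$-link is attractive because $\theta_x(1+3\delta)>1$.

When another cross link is present, Lemma III.1 gives the following bounds.

- A member of $A_0$ gains at most $N\varepsilon+3\delta N^2\varepsilon<1$ from a cross link.
- A member of $A_x$ gains at most $\varepsilon+1+\delta\varepsilon/2-\theta_x<1$ from a cross link that is not an $x$-link.
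- A member of $A_x$ gains at most $1+\delta\varepsilon/2-\delta\theta_x<1$ from an $x$-link if another $x$-link is present.

So every stable network consists of the two cliques and one $x$-link for each $x$ in some set $\Lambda$ with $|\Lambda|\ge2$. In any network of this form, none of the links in the list is attractive.

It remains to consider a first $x$-link, present or absent. Its end in $B_x$ gains at least $\theta_x(1+3\delta)+3\delta N\varepsilon>1$. Its end in $A_x$ gains
$$1+\delta\varepsilon\bigl(\tfrac12-\lambda_x\bigr),$$
where $\lambda_x$ is the number of out-neighbors of $x$ in $\Lambda$. Hence the network is stable exactly when $\Lambda$ is a kernel. Every kernel contains the three isolated vertices, so $|\Lambda|\ge2$ is no restriction. ∎

We finish by identifying the patterns of interest among groups for which the two-group theorem holds unchanged. A matrix $F$ is *supported on* a graph $\mathcal T$ on the groups if $F_{\alpha\beta}=0$ for all distinct nonadjacent $\alpha,\beta$.

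**Theorem V.3 (Supports with Two-Group Behavior).** *Fix $\delta$ and $c<y_3$. The following are equivalent.*

(i) *All edges of $\mathcal T$ share a vertex.*

(ii) *For all group sizes and all $F$ supported on $\mathcal T$ with no pair on a boundary, Formation Dynamics converges almost surely from every network, and every stable network has $n_{\alpha\beta}=\kappa_{\alpha\beta}$ for every pair.*

*Proof.* Assume (i), and let $A$ be the shared vertex. Consider a link $ij$ between two other groups. Suppose that, without it, $i$ is no farther than $j$ from the set $A$. Since $A$ is a clique, the link shortens no distance from $i$ to a member of $A$, so $i$ gains zero. Such links are always removable and never attractive.

Once they are gone, the gains between $A$ and any group $B$ are those of the society $A\cup B$. If $w_{AB}>1$, all their links form. If $w_{AB}<1$, Lemma III.1 shows that deletions lead to a matching. Its gains are $\bar f_{AB},\bar f_{BA}$ when it has one link, and $f_{AB}(t),f_{BA}(t)$ when it has $t\ge2$ links. These decrease with $t$, so every further move brings $t$ closer to $\kappa_{AB}$, and moves stop exactly there. This proves (ii).

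If (i) fails, $\mathcal T$ contains a triangle or two disjoint edges. A triangle violates (ii) by Theorem IV.3, with all other weights set to zero.

For disjoint edges $AB$ and $CD$, choose an integer $q>1/\delta$, and let each of the four groups be a copy of $\mathbb Z_q^2\times\mathbb Z_2$. Choose $w_{AB}=w_{CD}=w$ off the boundaries, with $1/(\delta q)<w<1$, and set all other weights between groups to zero. Make the groups cliques, and join $(x,y,e)$ to $(x',y',e')$

- between $A$ and $C$, if $y=y'$ and $e=e'$;
- between $B$ and $C$, and between $A$ and $D$, if $x=x'$ and $e=e'$;
- between $B$ and $D$, if $y=y'$ and $e\ne e'$.

Each member of $A$ is joined to each member of $B$ by exactly one path of length two. The same holds for $C$ and $D$. So each present interconnection gives both ends at least $\delta wq>1$, and each absent one gives at most $w<1$. The network is stable, although $n_{AC}>0=\kappa_{AC}$. ∎

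## VI. Conclusion

Under the assumption $c<y_3$, the conclusions of the two-group theorem of [1] have different limits. Existence of a stable structure extends to every three-group society and fails from four groups on. Convergence extends to three groups in the two ranges of Theorem IV.2 and can fail in the bridging range. Off the boundaries, the two-group counts and convergence together extend to any number of groups on star supports, and are not guaranteed on any other support.

We have not classified convergence for the remaining three-group ranges. Efficiency and the case $c\ge y_3$ are also outside the scope of this paper.
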